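\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\sF}{\mathcal F}
\newcommand{\sT}{\mathcal T}
\newcommand{\sU}{\mathcal U}
\newcommand{\sE}{\mathcal E}
\newcommand{\sB}{\mathcal B}
\newcommand{\ud}{\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\bz}{\mathbf z}
\newcommand{\bc}{\mathbf c}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\Inv}{\mathrm{Inv}}

\title{Rare take-offs and the large population limit of a game\\ with spatial spillovers and human capital accumulation}
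\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghilli, Gozzi and Zanco introduced a mean field game of human capital accumulation with spatial spillovers, and posed the problem of relating it to the $N$-player game. We treat this problem for open-loop strategies. Mean field solutions yield approximate Nash equilibria if the production function is $O(\log h)$. For every other production function there are initial data for which each player can secure an infinite payoff. We then bound the individual rate of accumulation by $R_N\to\infty$, which leaves the mean field game unchanged. For power-like production and initial human capital in a compact subset of $(0,\infty)$, we find a sharp transition at $R_N\asymp(\log N)^2$. In all Nash equilibria the players asymptotically consume nothing until an explicit date $t_*$. When $t_*>0$, no mean field solution behaves in this way. If full investment cannot make the mean field dynamics explode within the horizon, the players follow a weak solution of the mean field game after $t_*$.
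\end{abstract}

\tableofcontents

\section{Introduction}

Economists use Mean Field Games (MFGs) \cite{LL,HMC} as tractable substitutes for economies with many, but finitely many, forward-looking agents. In growth theory these agents typically interact through an externality: following Lucas \cite{Lucas}, each is more productive when the others have more human capital. Ghilli, Gozzi and Zanco \cite{GGZ} placed this mechanism in space. Their agents move on the line and invest a share $s$ of their resources, which produces human capital at the rate $sf(h)F$. Here $h$ is the agent's own human capital and the \emph{spillover} $F$ is a weighted average of that of her neighbours. They prove that the MFG has a solution on short horizons (a related model with budget constraints is studied in \cite{Arj}). As the ultimate goal of the analysis they name the proof that such solutions approximate Nash equilibria of the $N$-player game \cite[Remark 2.2]{GGZ}. This is the problem we address.

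For Lipschitz coefficients the link between the two games is well understood. MFG solutions generate approximate equilibria \cite{HMC,CD,DT}. Conversely, limits of open-loop equilibria are weak MFG solutions, by theorems of Lacker \cite{Lacker} and Fischer \cite{Fischer}, which are the closest results to ours; see \cite{CDLL} for feedback equilibria. The link is known to fail, in one direction or the other, under absorption with degenerate noise \cite{CF}, under discontinuous rewards \cite{NZ}, for certain equilibria of stopping games \cite{NST}, and in ergodic games \cite{CR}.

The obstacle in the present model is of a different kind, and comes from increasing returns: the drift $f(h)F$ is a product of two unbounded factors. An agent whose human capital exceeds the order $N$ by sheer luck raises the spillover of everybody, and can start a \emph{take-off} of the whole economy. This event has probability about $\exp(-c(\log N)^2)$ and leaves no trace in the MFG. We show that it can nevertheless determine what all players do on typical paths.

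Our first result, Theorem~\ref{thm:original}, concerns the game of \cite{GGZ} itself. If $f(h)=O(\log h)$, every MFG solution yields approximate equilibria. For any other $f$ there are initial data for which each player can secure an infinite expected payoff, for all $N$ and all horizons $T$. If $f$ grows like a power, this happens for every nontrivial datum.

To obtain a meaningful game for the standard technologies we therefore bound the rate of accumulation by a number $R_N\to\infty$. Along any MFG solution the bound is eventually inactive. Suppose that $f(h)$ behaves like $h^\alpha$ at infinity, $0<\alpha\le1$, and that initial human capital is bounded and bounded away from zero (Assumption~\ref{ass:power}). Let $\chi$ be the volatility of human capital, and let $\kappa$ be the exponent with which utility grows when all human capitals grow together. Put
\[
\Delta=\frac1\chi\sqrt{\frac2\kappa}\;\lim_{N\to\infty}\frac{\log N}{\sqrt{R_N}},\qquad t_*=(T-\Delta)^+ .
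\]
Theorem~\ref{thm:approx} says that MFG solutions are limits of approximate equilibria if $T<\Delta/\alpha$, and are not if $T>\Delta/\alpha$.

The main result is Theorem~\ref{thm:main}. It describes the limits of all Nash equilibria, and of all $\eps_N$-equilibria with $\eps_N$ sufficiently small; the latter always exist. \emph{Until $t_*$ every player invests everything}, although in an MFG solution consumption never vanishes on an initial time interval. \emph{After $t_*$ the players follow a weak solution of the MFG}, provided full investment cannot make the mean field dynamics explode before $T$ (Assumption~\ref{ass:noexpl}). So the same MFG corresponds to a one-parameter family of large population limits, and describes only the one with $t_*=0$. This remains true when the MFG has a unique solution. There are also economies in which an MFG solution predicts decay, while average human capital blows up along every sequence of Nash equilibria (Example~\ref{ex}).

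The value of $t_*$ has a simple explanation. Some agent reaches the level $N$ within a time $u$ with probability about $\exp(-(\log N)^2/2\chi^2u)$. A take-off at the date $t+u$ is worth about $\exp(\kappa R_N(T-t-u))$. The product is large for some $u$ exactly when $t<t_*$.

Turning this into a proof meets two difficulties. First, a large prize does not by itself make investment profitable at the margin, since with diminishing returns an initial advantage is eroded during the take-off. Proposition~\ref{prop:invest} controls this erosion for arbitrary strategies. Second, if $\alpha<1$, a lucky agent can take off alone only from the level $N^{1/\alpha}$. From the level $N$ she needs the investment of the others, and we must show that they provide it in \emph{every} equilibrium. We do so by a contagion argument which descends from high levels to the level $N$ (Lemma~\ref{lem:contagion}).

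The idea that shocks spread a dominant action through the state space is due, in models of industrialization, to Frankel and Pauzner \cite{FP}; here it is carried out on a large deviation scale. The pathwise treatment of the interacting system goes back to Tanaka \cite{Tanaka}, and the compactness argument for the period after $t_*$ follows \cite{Lacker}. The period before $t_*$ recalls the ``lottery society'' found in \cite{BNRR} for the Lucas--Moll system. That regime, however, is a long time property of the mean field equations themselves, while ours is absent from them.

Section~\ref{sec:model} introduces the two games and the assumptions. Section~\ref{sec:prelim} contains the estimates on the dynamics, on the payoffs and on equilibrium investment. The three theorems are stated and proved in Section~\ref{sec:limit}.

\section{The model and the assumptions}\label{sec:model}

We write $\R_+=[0,\infty)$, and $\mathcal W_1$ for the Wasserstein distance. The letters $C,c$ denote positive constants which may change from line to line. Unless otherwise stated they do not depend on $N$, on the player or on the strategies. A bar denotes the average over the players, as in $\bar h=\frac1N\sum_jh^j$.

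\subsection{The economic model}

Fix $T,\epsilon,\chi,\zeta,\rho>0$ and $\gamma,\sigma\in(0,1)$. The following hypotheses are always in force.
\begin{itemize}
\item The production function $f\colon\R_+\to\R_+$ is nondecreasing and $L_f$-Lipschitz, and $f(0)=0$.
\item The set of velocities $K\ni0$ is a compact interval. The moving cost $a\colon K\to\R$ is continuous and convex, and $a(0)=0$.
\item The amenity $A\colon\R\to\R$ is Lipschitz and lies between two positive constants.
\item The kernels $\eta_1,\eta_2$ are Lipschitz, with values in $[\theta,\Theta]\subset(0,\infty)$.
\item The initial law $\mu_0$ on $\R\times\R_+$ has finite second moment.
\end{itemize}
Set $\eta=(1-\gamma)(1-\sigma)$, $\beta=\gamma(1-\sigma)$, $\Lambda=\Theta/\theta$ and $M(\mu)=\int k\,\mu(\ud y,\ud k)$. The spillover is
\begin{equation}\label{eq:F}
F(x,\mu)=\frac{\int\eta_1(|x-y|)\,k\,\mu(\ud y,\ud k)}{\int\eta_2(|x-y|)\,\mu(\ud y,\ud k)},\qquad\text{so that}\qquad \Lambda^{-1}M(\mu)\le F(x,\mu)\le\Lambda M(\mu).
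\end{equation}

Player $i\in\{1,\dots,N\}$ has an initial state $(x^i_0,h^i_0)$ with law $\mu_0$, a planar Brownian motion $(Z^i,W^i)$, and a uniform random variable $\upsilon^i$ with which she may randomize. All these objects are independent. Let $(\sF_t)$ be the filtration generated by all initial states and Brownian motions, and let $\sF^i_t=\sF_t\vee\sigma(\upsilon^i)$. A \emph{strategy} of player $i$ is an $(\sF^i_t)$-predictable process $\bc^i=(v^i,s^i)$ with values in $K\times[0,1]$. As in \cite{GGZ}, strategies are open-loop: when a player deviates, the control processes of the others do not change.

For $R\in(0,\infty)$ the states solve
\begin{equation}\label{eq:dyn}
\ud x^i_t=v^i_t\,\ud t+\epsilon\,\ud Z^i_t,\qquad
\ud h^i_t=\big[s^i_t\min\{f(h^i_t)F^i_t,\,Rh^i_t\}-\zeta h^i_t\big]\ud t+\chi h^i_t\,\ud W^i_t,
\end{equation}
where $F^i_t=F(x^i_t,\mu^N_t)$ and $\mu^N_t=\frac1N\sum_j\delta_{(x^j_t,h^j_t)}$. Player $i$ maximizes $J^i=\E[G^i_0]$, where
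\begin{equation}\label{eq:payoff}
G^i_{t_0}=\int_{t_0}^T\big[(1-s^i_t)^\eta u^i_t-e^{-\rho t}a(v^i_t)\big]\ud t,\qquad
u^i_t=\frac{e^{-\rho t}A(x^i_t)^{1-\sigma}}{1-\sigma}\,f(h^i_t)^\eta(F^i_t)^\beta .
\end{equation}
By \eqref{eq:F}, $u^i$ lies between two constant multiples of $f(h^i)^\eta\bar h^\beta$.

The system can be solved path by path. Put
\[
Y^i_t=e^{\chi W^i_t-(\zeta+\chi^2/2)t},\qquad \xi^i_t=h^i_0Y^i_t,\qquad \xi^i_*=\sup_{t\le T}\xi^i_t .
\]
Thus $\xi^i$ is human capital in the absence of investment. The functions $k^i=h^i/Y^i$ solve
\begin{equation}\label{eq:k}
\dot k^i=s^i\min\{f(Y^ik^i)F^i/Y^i,\,Rk^i\}.
\end{equation}
Equivalently, with the convention $q^i=0$ if $h^i_0=0$,
\begin{equation}\label{eq:g}
h^i_t=\xi^i_te^{g^i_t},\qquad g^i_t=\int_0^ts^i_rq^i_r\,\ud r,\qquad
q^i=\min\Big\{R,\frac{f(h^i)F^i}{h^i}\Big\}\ \ge\ \min\Big\{R,\frac{f(h^i)}{\Lambda N}\Big\}.
\end{equation}

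The right hand side of \eqref{eq:k} is locally Lipschitz in $(k^1,\dots,k^N)$, and nondecreasing in these variables, in $s^i$ and in $R$. This gives the \emph{comparison principle}: for fixed velocities, all human capitals and all the $u^j$ increase when $R$ or any investment share increases.

In particular we can define the payoffs for $R=\infty$ as the increasing limits of the $J^i$ as $R\to\infty$. This is the game of \cite[Remark 2.2]{GGZ}. Indeed, by monotone convergence the definition gives the payoff of \cite{GGZ} whenever the system without the bound does not explode.

A profile of strategies is an \emph{$\eps$-equilibrium} if no player $i$ can obtain more than $J^i+\eps$ by changing her strategy. Equilibria of the game without randomization are included, as one sees by conditioning a deviation on $\upsilon^i$.

\subsection{The Mean Field Game}

Let $\sU$ be the set of measurable maps $\bc=(v,s)\colon[0,T]\to K\times[0,1]$. It is compact for the distance $\sup_t|\int_0^t(\bc-\bc')\ud r|$, which induces the weak topology of $L^2$. A \emph{history} is an element
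\[
\bz=\big((x_0,h_0),(Z,W),\bc\big)\ \in\ \mathsf Z:=(\R\times\R_+)\times C_0([0,T];\R^2)\times\sU ,
\]
where $C_0$ denotes continuous paths starting at $0$. We write $\pi_t\bz$ for the history whose noise is stopped at $t$ and whose control is set to zero after $t$.

A \emph{field} is a bounded continuous function $\Phi\colon[0,T]\times\R\to\R_+$. Given a field and a history, we denote by $X^\Phi(\bz)=(x,h^\Phi)$ and $G^\Phi_{t_0}(\bz)$ the state and the payoff defined pathwise by \eqref{eq:dyn}--\eqref{eq:k}, with $R=\infty$ and with $\Phi(t,x_t)$ in place of $F^i_t$. For a probability $\nu$ on $\mathsf Z$ with $\int\xi_*\,\ud\nu<\infty$ we set
\[
\sT_\nu\Phi(t,x)=F\big(x,\nu\circ(X^\Phi_t)^{-1}\big).
\]
In the $N$-player game, $\bz^j$ is the history of player $j$, $\nu^N=\frac1N\sum_j\delta_{\bz^j}$, and $\Phi^N(t,x)=F(x,\mu^N_t)$.

\begin{definition}\label{def:sol}
Consider one agent with initial law $\mu_0$ and an independent Brownian noise, and controls predictable for the filtration which these generate. A \emph{solution of the MFG} consists of a field $\Phi$ and a control maximizing $\E[G^\Phi_0]$, such that the laws $\mu_t$ of the resulting states satisfy $\Phi(t,x)=F(x,\mu_t)$.

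Given bounds $R_N\in(0,\infty]$, the solution is \emph{approximable} if there are $\eps_N$-equilibria, with $\eps_N\to0$, such that $\sup_t\mathcal W_1(\mu^N_t,\mu_t)\to0$ in probability and the payoffs $J^i$ converge, uniformly in $i$, to the finite optimal value of $\E[G^\Phi_0]$.
\end{definition}

This is the probabilistic form of the MFG system of \cite{GGZ}, whose solution is built from the value function and the law of the optimally controlled state. Our proofs do not use their existence theorem.

Limits of equilibria may be random and may involve randomized controls, so we also need a weak notion of solution, modelled on that of \cite{Lacker}. Let $\mathcal M$ be the set of probabilities on $\mathsf Z$ under which $(x_0,h_0)$ has law $\mu_0$ and $(Z,W)$ is a Brownian motion for the filtration $\sigma(\pi_t\bz)$. Under Assumption~\ref{ass:noexpl} below, each $\nu\in\mathcal M$ has a unique field $\Phi_\nu=\sT_\nu\Phi_\nu$ (Lemma~\ref{lem:stab}).

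\begin{definition}\label{def:weak}
Let $\nu$ be a random element of $\mathcal M$, and let $\bz$ have conditional law $\nu$ given $\nu$. We call $\nu$ a \emph{weak solution of the MFG on $[t_0,T]$} if
\[
\E\big[G^{\Phi_\nu}_{t_0}(\tilde\bz)\big]\le\E\big[G^{\Phi_\nu}_{t_0}(\bz)\big]
\]
whenever $\tilde\bz$ is obtained from $\bz$ by replacing the control on $(t_0,T]$ with one that is predictable for $\mathcal G_t=\sigma(\pi_t\bz,\nu\circ\pi_t^{-1})$.
\end{definition}

The next assumptions are used only where they are mentioned.

\begin{assumption}\label{ass:power}
The $h$-marginal of $\mu_0$ has compact support in $(0,\infty)$. There are $\alpha\in(0,1]$ and $\alpha_0\in(0,1)$ such that
\[
\lim_{h\to\infty}\frac{\log f(h)}{\log h}=\alpha,\qquad
\lambda^{\alpha_0}f(h)\le f(\lambda h)\le\lambda f(h)\quad\text{for }\lambda\ge1,\ h\geq0 .
\]
The $N$-player game is played with a finite bound $R=R_N\to\infty$, and $\ell=\lim_N\log N/\sqrt{R_N}$ exists in $[0,\infty]$.
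\end{assumption}

Examples are $f(h)=h$, $f(h)=\min\{h,h^\alpha\}$ and $f(h)=(1+h)^\alpha-1$. Under this assumption we set
\begin{equation}\label{eq:Delta}
\kappa=\beta+\alpha\eta,\qquad\Delta=\frac\ell\chi\sqrt{\frac2\kappa},\qquad t_*=(T-\Delta)^+ .
\end{equation}

\begin{assumption}\label{ass:noexpl}
The full investment equation
\[
\ud\check h_t=\big[\Lambda f(\check h_t)m(t)-\zeta\check h_t\big]\ud t+\chi\check h_t\,\ud W_t,\qquad m(t)=\E[\check h_t],\qquad\check h_0=h_0,
\]
has a solution with $m$ finite and continuous on $[0,T]$.
\end{assumption}

Since $m'\le\Lambda L_fm^2-\zeta m$, this holds if $\Lambda L_fM(\mu_0)(1-e^{-\zeta T})<\zeta$. In particular it holds for all data if $T$ is small, and for all $T$ if $\Lambda L_fM(\mu_0)\le\zeta$.

\section{Preliminary results}\label{sec:prelim}

\subsection{The state equation}

\begin{lemma}\label{lem:stab}
Fix $C_1>0$. In this lemma constants may depend on $C_1$.
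\begin{enumerate}
\item The map $(\Phi,\bz)\mapsto X^\Phi(\bz)$ is continuous for the uniform norms. For $R<\infty$ and fixed initial states and noises, the solution of \eqref{eq:dyn} depends continuously on the controls in $\sU^N$. For fields $\Phi,\Phi'\le C_1$,
\begin{equation}\label{eq:lip}
\xi_t\le h^\Phi_t\le C\xi_t,\qquad h^\Phi_t-h^{\Phi'}_t\le C\xi_t\int_0^t\sup_x(\Phi-\Phi')^+(r,x)\,\ud r .
\end{equation}
\item If $\nu_n\to\nu$ weakly and $\int\xi_*\,\ud\nu_n\to\int\xi_*\,\ud\nu<\infty$, then $\sT_{\nu_n}\Phi\to\sT_\nu\Phi$ uniformly.
\item Let $R$ be large enough, $\delta$ small enough, and $\Phi\le C_1$ a field. On any path of the $N$-player game such that $\bar\xi\le C_1$ and $|\sT_{\nu^N}\Phi-\Phi|\le\delta$ up to time $t$, we have
\[
|\Phi^N-\Phi|\le C\delta,\qquad|h^j-h^\Phi(\bz^j)|\le C\delta\,\xi^j\qquad\text{up to time $t$, for all }j .
\]
\item Under Assumption~\ref{ass:noexpl}, for $\nu\in\mathcal M$ the map $\sT_\nu$ has a unique fixed point $\Phi_\nu$. It satisfies $\Phi_\nu\le\Lambda m$, and its restriction to $[0,t]$ is a measurable function of $\nu\circ\pi_t^{-1}$.
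\end{enumerate}
\end{lemma}

\begin{proof}
1. Along a convergent sequence of data the positions converge uniformly and the solutions of \eqref{eq:k} are equi-Lipschitz. The equation is affine in $s$, so every limit point solves the limit equation, whose solution is unique. This proves continuity. The bounds \eqref{eq:lip} follow from Gronwall's lemma, because $0\le\dot k\le L_fC_1k$ and
\[
\dot k-\dot k'\le L_fC_1(k-k')^++L_fk'\sup_x(\Phi-\Phi')^+ .
\]

2. Realize $\nu_n$ and $\nu$ by histories $\bz_n\to\bz$ converging almost surely. The variables $\xi_*(\bz_n)$ are uniformly integrable. By part 1, the integrands in \eqref{eq:F} converge almost surely, uniformly in $(t,x)$, and they are bounded by $C(1+\xi_*(\bz_n))$.

3. As long as $|\Phi^N-\Phi|\le1$, the bound $R\ge L_f(C_1+1)$ is inactive, so $h^j=h^{\Phi^N}(\bz^j)$ and $\Phi^N=\sT_{\nu^N}\Phi^N$. By \eqref{eq:lip}, the function $D(r)=\sup_x|\Phi^N-\Phi|(r,x)$ then satisfies $D(r)\le\delta+C\int_0^rD$. Hence $D\le C\delta<1$ up to time $t$. The second bound follows from \eqref{eq:lip}.

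4. If $\Phi\le\Lambda m$, then $h^\Phi\le\check h$ by comparison, and so $\sT_\nu\Phi\le\Lambda m$. By \eqref{eq:lip} the iterates $\sT_\nu^n0$ converge uniformly, and there is at most one fixed point. Each iterate has the stated measurability.
\end{proof}

\subsection{Existence of approximate equilibria}

The next result shows that Theorem~\ref{thm:main} is not vacuous.

\begin{proposition}\label{prop:exist}
For every $N$, every $R<\infty$ and every $\eps>0$ there is an $\eps$-equilibrium.
\end{proposition}

\begin{proof}
Let $t_k=kT/n$, and fix a finite $1/n$-net of $K\times[0,1]$ containing $0$. Let $\sU_n$ be the finite set of controls which are constant on each $(t_k,t_{k+1}]$, with values in the net. For $\bc\in\sU$ define $D_n\bc\in\sU_n$ as follows. It vanishes on the first interval, and on $(t_k,t_{k+1}]$ it is a point of the net nearest to the average of $\bc$ over $(t_{k-1},t_k]$. The distance between $\bc$ and $D_n\bc$ is $O(1/n)$.

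For fixed initial states and noises, $u^i\in C([0,T])$ is a continuous function of the controls on the compact set $\sU^N$. So it is uniformly continuous and has equicontinuous range. Apply Jensen's inequality on each interval to the concave functions $(1-s)^\eta$ and $-a(v)$. It follows that the largest loss which player $i$ can suffer by replacing $\bc^i$ with $D_n\bc^i$, over all controls in $\sU^N$, tends to $0$ as $n\to\infty$. This loss is dominated by a multiple of $1+\max_j\xi^j_*$. Fix $n$ so that its expectation is at most $\eps/3$.

Let $\omega_0$ be the vector of initial states, and $\omega_k$ the increments of all Brownian motions over $[t_{k-1},t_k]$. These variables are independent. By martingale convergence there are finitely valued functions $\vartheta_k$ of $\omega_k$ such that, with $\vartheta=(\vartheta_0,\dots,\vartheta_n)$,
\begin{equation}\label{eq:quant}
\sum_{\bc\in\sU_n^N}\E\big|G^i_0(\bc)-\E[G^i_0(\bc)\mid\vartheta]\big|\le\eps/3\qquad\text{for all }i .
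\end{equation}
Consider the finite game with rewards $\E[G^i_0(\bc)\mid\vartheta]$, in which the action on $(t_k,t_{k+1}]$ is a function of $\vartheta_0,\dots,\vartheta_k$ with values in the net. By Nash's theorem \cite{Nash} it has an equilibrium in mixed strategies, which the players implement with the variables $\upsilon^i$.

Let $\bc^i$ be any deviation in the original game. The value of $D_n\bc^i$ on $(t_k,t_{k+1}]$ is a function of $\upsilon^i,\omega_0,\dots,\omega_k$. In law, each $\omega_k$ can be generated from $\vartheta_k$ and a new independent uniform variable. Hence $(\vartheta,D_n\bc^i)$ has the same law as under some mixed strategy of the finite game, and $D_n\bc^i$ yields no gain in that game. Using \eqref{eq:quant} twice, the gain from $\bc^i$ is at most $\eps$.
\end{proof}

\subsection{Integrability of the payoffs}

We now show that take-offs do not matter when the remaining time is short.

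\begin{proposition}\label{prop:UI}
Let Assumption~\ref{ass:power} hold, and consider one of the following situations.
\begin{itemize}
\item[(I)] Assumption~\ref{ass:noexpl} holds, $0<T-t_0<\Delta$, and the profile is arbitrary.
\item[(II)] We have $t_0=0$ and $T<\Delta/\alpha$. For a fixed constant $C_0$, the profile satisfies $\dot g^j\le C_0$ for all players $j$ except possibly one, called $i_0$.
\end{itemize}
Then there are $p_0>1$ and events $B_N\in\sF_{t_0}$, not depending on the profile, such that $\bP(B_N)\to1$ and, for large $N$,
\[
\E\Big[\ind_{B_N}\sup_{t\le T}(u^i_t)^{p_0}\Big]\le C\qquad\text{for all }i .
\]
If $t_0=0$, then $B_N$ is the whole space.
\end{proposition}

\begin{proof}
Let $\bar\alpha=1$ in case (I) and $\bar\alpha=\alpha$ in case (II). Choose $\delta\in(0,\frac14)$, $b>\frac12$, $\kappa'>\kappa$ and $\ell'\in(0,\ell)$ such that
\begin{equation}\label{eq:param}
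\bar\alpha b+\delta<1,\qquad T-t_0<(b-\delta)\frac{\ell'}\chi\sqrt{\frac2{\kappa'}} .
\end{equation}
Put $L=\log N$, $R'=(L/\ell')^2$ and $p=\sqrt{2\kappa'R'}/\chi$. For large $N$ we have $R\le R'$ and $p\ge2$. Let $H_t=\max_jh^j_t$. For $d>0$ let $\tau_d$ be the first time at which $H\ge N^d$, with $\tau_d=\infty$ if there is none in $[0,T]$.

\emph{Step 1: concentration.} In case (I) let $\check h^j$ be the copy of $\check h$ driven by $h^j_0$ and $W^j$. In case (II) put $\check h^j=\xi^j$ and $m(t)=\E[\xi^j_t]$. In both cases these processes are i.i.d., and $\xi^j\le\check h^j\le C\xi^j$. We claim that for every $\delta'>0$ there is an event $\sE$ with $\bP(\sE^c)\le Ce^{-N^\delta}$ on which
\begin{equation}\label{eq:conc}
\frac1N\sum_j\check h^j_t\le m(t)+\delta'+CN^{\delta-1}H_t\qquad\text{for all }t\le T .
\end{equation}
Divide $[0,T]$ into finitely many intervals $I$ such that $\E[\sup_I\check h^j]\le\min_Im+\delta'/2$. The variables $\sup_I\check h^j\,\ind_{\{\xi^j_*\le N^{1/4}\}}$ are bounded by $CN^{1/4}$. By Hoeffding's inequality their average exceeds $\min_Im+\delta'$ with probability at most $e^{-c\sqrt N}$. Moreover, the probability that more than $N^\delta$ players have $\xi^j_*>N^{1/4}$ is at most $(N\bP(\xi^1_*>N^{1/4}))^{N^\delta}\le e^{-N^\delta}$. Each of these players has $\check h^j_t\le CH_t$. This proves the claim.

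\emph{Step 2: bounds on the drift.} If $\delta'$ is small, then on $\sE$
\begin{equation}\label{eq:drift}
\bar h\le C\ \text{ and }\ h^j\le C\xi^j\quad\text{up to }\tau_{1/2},\qquad\qquad
\sum_j\dot g^j(h^j)^p\le C\sum_j(h^j)^p\quad\text{up to }\tau_b .
\end{equation}
In case (I), the last term of \eqref{eq:conc} is at most $\delta'$ up to $\tau_b$. As long as also $\bar h\le m+1$, comparison and \eqref{eq:lip} give $h^j_t-\check h^j_t\le C\xi^j_t\int_0^t(\bar h-m)^+$. Averaging over $j$,
\[
(\bar h_t-m(t))^+\le2\delta'+C\int_0^t(\bar h_r-m(r))^+\ud r .
\]
For small $\delta'$, Gronwall's lemma shows that $\bar h\le m+\frac12$ up to $\tau_b$. Since $\dot g^j\le\Lambda L_f\bar h$, we obtain \eqref{eq:drift}.

In case (II) we have $h^j\le C\xi^j$ for $j\ne i_0$. So \eqref{eq:conc} gives $\bar h\le C+CN^{\delta-1}H$, which implies the first part of \eqref{eq:drift}. For the second part only the term $j=i_0$ needs attention. Up to $\tau_b$,
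\[
\dot g^{i_0}(h^{i_0})^p\le\Lambda\bar h\,f(H)H^{p-1}\le CH^p\big(1+N^{\delta-1}f(N^b)\big)\le CH^p,
\]
because $\alpha b+\delta<1$.

\emph{Step 3: the date of the take-off.} Let $B_N$ be the event that $\xi^j_t\le N^{\delta/2}$ for all $j$ and all $t\le t_0$. Its probability tends to $1$. By \eqref{eq:drift}, on $B_N\cap\sE$ we have $\tau_{1/2}>t_0$ and $H_{t_0}\le N^\delta$.

Put $\Psi=\sum_j(h^j)^p$. By It\^o's formula, $(\Psi_t/\Psi_{t_0})\exp(-\int_{t_0}^t\lambda_r\,\ud r)$ is a positive local martingale for $t\ge t_0$, where
\[
\lambda=\frac p\Psi\sum_j\dot g^j(h^j)^p-p\zeta+\frac{\chi^2}2p(p-1).
\]
On the event $\sE'=B_N\cap\sE\cap\{\tau_b\le T\}$ we have $\lambda\le\kappa'R'+Cp$ up to $\tau_b$, and $\Psi_{\tau_b}/\Psi_{t_0}\ge N^{(b-\delta)p-1}$. Optional stopping and \eqref{eq:param} give
\begin{equation}\label{eq:date}
\E\big[\ind_{\sE'}e^{\kappa'R'(T-\tau_b)}\big]\le\exp\big(\kappa'R'(T-t_0)-(b-\delta)pL+CL\big)\le e^{-cL^2}.
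\end{equation}

\emph{Step 4: conclusion.} Choose $p_0>1$ and $\kappa''\in(p_0\kappa,\kappa')$. Then $(u^i)^{p_0}\le C(1+H)^{\kappa''}$. Let $\mathsf Y=\max_j\sup_{r,t}Y^j_t/Y^j_r$; each moment of $\mathsf Y$ is $O(N)$. We cover $B_N$ with four events.
\begin{itemize}
\item On $\sE\cap\{\tau_{1/2}>T\}$ we have $u^i\le C(\xi^i_*)^\eta$, which gives a bounded contribution.
\item On $\sE\cap\{\tau_{1/2}\le T<\tau_b\}$ we have $H\le N^b$, and \eqref{eq:drift} forces $\max_j\xi^j_*\ge c\sqrt N$. The latter event has probability at most $e^{-cL^2}$.
\item On $\sE'$ we have $H\le N^b\,\mathsf Y\,e^{R(T-\tau_b)}$. By \eqref{eq:date} and H\"older's inequality with exponent $\kappa'/\kappa''$, the contribution is at most $N^Ce^{-cL^2}$.
\item On $\sE^c$ we use $H\le C\mathsf Ye^{RT}$, the bound $R=O(L^2)$ and the Cauchy--Schwarz inequality.
\end{itemize}
The last three contributions tend to $0$.
\end{proof}

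\subsection{Investment in equilibrium}\label{subsec:invest}

Throughout this subsection Assumption~\ref{ass:power} holds with $\ell<\infty$. For each $N$ we are given an $\eps_N$-equilibrium, and $N$ is large. Set
\[
S=\sqrt R,\qquad Q=\exp(R^{3/4}).
\]
Then $N=e^{(\ell+o(1))S}$. Any quantity of size $e^{O(S)}$ is $Q^{o(1)}$, and $Q=e^{o(R)}$.

A sequence is \emph{negligible} if it is $O(e^{-CR_N})$ for every $C$. We write $\negl$ for such a sequence; it remains negligible when multiplied by $e^{O(R)}$. The event
\[
\Omega_*=\{Q^{-1}\le\xi^j_t\le Q\ \text{ for all $j$ and all }t\le T\}
\]
satisfies $\bP(\Omega_*^c)\le CNe^{-cR^{3/2}}=\negl$. For every profile, $\sup_tu^i_t\le C(e^{RT}\max_j\xi^j_*)^{1-\sigma}$ has $L^2$ norm $e^{O(R)}$. Therefore
\begin{equation}\label{eq:negl}
\E\Big[\ind_{\Omega_*^c}\sup_tu^i_t\Big]\le\negl .
\end{equation}
Since $g^j$ is nondecreasing, on $\Omega_*$ we have $h^j_r\le Q^2h^j_t$ for $r\le t$.

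Assumption~\ref{ass:power} gives $f(h)\ge f(1)\min\{h,h^{\alpha_0}\}$, and so
\begin{equation}\label{eq:qlow}
q^j\ge\min\big\{R,\ c\,\bar h\min\{1,(h^j)^{\alpha_0-1}\}\big\}.
\end{equation}
Since $h^j\le N\bar h$, it follows that for each fixed $d>\ell/\alpha_0$
\begin{equation}\label{eq:full}
\bar h_t\ge e^{dS}\quad\Longrightarrow\quad q^j_t=R\ \text{ for all }j .
\end{equation}

\subsubsection{The marginal value of investment}

Fix $t<T$. The \emph{gamble of player $i$ at time $t$} is the following deviation. She keeps her velocity, and keeps $s^i$ until $t$. She then chooses $s=1$ until $T-1/R$, and $s=0$ afterwards. We mark the resulting processes with a hat, and denote the proceeds by
\[
\hat U^i_t=\int_{T-1/R}^T\hat u^i_r\,\ud r .
\]
The next estimate says that a player does not consume before $t$ on paths where this gamble is very valuable.

\begin{proposition}\label{prop:invest}
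Fix $t\in(0,T)$. Let $\sB$ be an $(\sF^i_r)$-predictable random subset of $\{r\le t:\ s^i_r\le1-1/R\}$, and let $I$ be its Lebesgue measure. Then, uniformly in $i$ and $\sB$,
\[
\E\big[I\,\hat U^i_t\big]\le Q^{11}\big(\E[I]+\eps_N\big)+\negl .
\]
\end{proposition}

\begin{proof}
We omit the index $i$. Put $\hat U=\hat U_t$ and $U=\int_t^T(1-s_r)^\eta u_r\,\ud r$.

\emph{Step 1.} For $\lambda>0$ the player may take the gamble only on the event $\{I>\lambda\}\in\sF^i_t$. Hence $\E[\ind_{\{I>\lambda\}}(\hat U-U)]\le\eps_N$. Integrating over $\lambda\in(0,T)$,
\begin{equation}\label{eq:s1}
\E[I\hat U]\le\E[IU]+T\eps_N .
\end{equation}

\emph{Step 2.} Consider a second deviation, marked with a tilde, which sets $s=1$ on $\sB$ and changes nothing else. By comparison $\tilde h^j\ge h^j$ for all $j$. Consequently $\tilde u\ge u$ and $\tilde qe^{\tilde g}\ge qe^g$. We claim that on $\Omega_*$
\begin{equation}\label{eq:adv}
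D_r:=\frac{\tilde h_r}{h_r}-1\ \ge\ Q^{-4}\int_0^r\ind_\sB\qquad\text{for all }r\le T .
\end{equation}
By \eqref{eq:g}, $q\ge f(1)/(\Lambda NQ)$. Therefore
\[
\frac{\ud}{\ud r}\big(e^{\tilde g}-e^g\big)\ge(\tilde s-s)\,q\,e^g\ge Q^{-2}\ind_\sB .
\]
This proves \eqref{eq:adv} as long as $e^g\le Q^2$. From then on $\tilde h\ge h\ge Q$, so $q=\tilde q=R$ by \eqref{eq:full}, and $\dot D=(1+D)R(\tilde s-s)\ge\ind_\sB$. The claim follows.

By Assumption~\ref{ass:power}, on $\Omega_*$ we now have
\[
\tilde u_r\ge(1+Q^{-4}I)^{\alpha_0\eta}u_r\ge(1+Q^{-5}I)\,u_r\quad\text{for }r\ge t,\qquad\qquad u_r\le Q^2u_t\quad\text{for }r\le t .
\]
So on $\Omega_*$ the deviation gains at least $Q^{-5}IU$ after $t$, and loses at most $Q^2Iu_t$ before $t$. The equilibrium property and \eqref{eq:negl} give
\begin{equation}\label{eq:s2}
\E[IU]\le Q^7\,\E[\ind_{\Omega_*}Iu_t]+Q^5\eps_N+\negl .
\end{equation}

\emph{Step 3.} We claim that on $\Omega_*$
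\begin{equation}\label{eq:s3}
Q^7u_t\le Q^{10}+\tfrac12\hat U .
\end{equation}
If $\bar h_t\le Q^3$, then $u_t\le C(NQ^3)^{1-\sigma}\le Q^3$. Otherwise, under the gamble average human capital stays above $Q^{-2}\bar h_t\ge Q$ on $[t,T]$, so $\hat q=R$ there by \eqref{eq:full}. Hence $\hat h_r\ge Q^{-2}e^{R(T-t)-1}h_t$ for $r\ge T-1/R$, and
\[
\hat U\ge Q^{-3}e^{\alpha_0\eta R(T-t)}u_t\ge2Q^7u_t .
\]
This proves \eqref{eq:s3}. Since $\E[\hat U]<\infty$, the statement follows from \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s3}.
\end{proof}

\subsubsection{Contagion}

We now assume that $\eps_N$ is negligible. For $b\in\R$ and $t\in(0,T)$, we say that $\Inv(b,t)$ holds if for every $t_0\in[0,t)$
\[
\E\Big[\ind_B\int_{t_0}^t(1-s^j_r)\,\ud r\Big]\le o(1)\,\bP(B)+\negl,
\]
uniformly over the players $j$ and the events $B\in\sF_{t_0}$ contained in $\{\xi^1_{t_0}\ge e^{bS}\}$. In words: once luck has carried player $1$ to the level $e^{bS}$, everybody invests until $t$.

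\begin{lemma}\label{lem:contagion}
Let $0<t<t_1<t_2<T$ and $b'>\max\{b,\ell\}$ satisfy
\begin{equation}\label{eq:cost}
\frac{(b'-b)^2}{2\chi^2(t_1-t)}<\kappa\,(T-t_2).
\end{equation}
If $\Inv(b',t_2)$ holds, or if $b'>\ell+\ell/\alpha_0$, then $\Inv(b,t)$ holds.
\end{lemma}

\begin{proof}
Fix a player $i$, and $t_0$ and $B$ as in the definition of $\Inv(b,t)$. Choose $b^-<b$ such that \eqref{eq:cost} still holds with $b^-$ in place of $b$, and call $\Gamma$ the resulting left hand side. Define
\[
I=\ind_B\int_{t_0}^t\ind_{\{s^i_r\le1-1/R\}}\,\ud r,\qquad
\phi=\frac IT\,\ind_{\{\xi^1_t\ge e^{b^-S}\}},\qquad
\phi'=\phi\,\ind_{\{\xi^1_{t_1}\ge e^{b'S}\}} .
\]
The increments of $\log\xi^1$ are Gaussian and independent of the past. Hence
\begin{equation}\label{eq:phi}
\E[I]\le T\,\E[\phi]+o(1)\,\bP(B),\qquad\E[\phi']\ge e^{-(\Gamma+o(1))R}\,\E[\phi].
\end{equation}

\emph{Step 1: the take-off.} Let player $i$ take the gamble at time $t$. We construct an event $\mathcal A\subset\Omega_*$ such that
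\begin{equation}\label{eq:A}
\E[\phi'\ind_{\mathcal A^c}]\le o(1)\,\E[\phi']+\negl,\qquad\text{and}\qquad
\hat q^i=R\ \text{ during $[t_2,T]$ on }\mathcal A\cap\{\phi'>0\}.
\end{equation}
In this step all states refer to the gamble, and we omit the hats.

Call player $j$ \emph{calm} if $|\log(\xi^j_r/\xi^j_{t_1})|\le\sqrt S$ for all $r\in[t_1,T]$. This event is independent of $\phi'$ and has probability $1-o(1)$. If player $1$ is calm and $\phi'>0$, then
\begin{equation}\label{eq:seed}
\bar h\ge\xi^1/N\ge e^{(b'-\ell-o(1))S}\qquad\text{on }[t_1,T].
\end{equation}
If $b'>\ell+\ell/\alpha_0$, then by \eqref{eq:full} we can take for $\mathcal A$ the part of $\Omega_*$ where player $1$ is calm.

Suppose instead that $\Inv(b',t_2)$ holds. Put $d_k=(1+\alpha_0/2)^k(b'-\ell)/2$, and fix $n\geq1$ with $d_n>\ell/\alpha_0$. Let $w=(t_2-t_1)/n$. Call player $j\ne i$ \emph{diligent} if $\int_{t_1}^{t_2}(1-s^j_r)\,\ud r\le w/2$.

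The process $s^j$ does not depend on $\upsilon^i$. For each fixed value of $\upsilon^i$, the level sets $\{\phi'>\lambda\}$, $\lambda\in(0,1)$, are admissible events in $\Inv(b',t_2)$ with initial time $t_1$. Integrating over $\lambda$ and $\upsilon^i$,
\[
\E\Big[\phi'\int_{t_1}^{t_2}(1-s^j_r)\,\ud r\Big]\le o(1)\,\E[\phi']+\negl\qquad\text{for }j\ne i .
\]
Let $\mathcal A$ be the part of $\Omega_*$ where player $1$ is calm and at least $N/2$ players $j\ne i$ are both calm and diligent. Markov's inequality gives the first half of \eqref{eq:A}.

For the second half we prove by induction that, on $\mathcal A\cap\{\phi'>0\}$,
\[
\bar h\ge e^{d_kS}\quad\text{on }[t_1+kw,T],\qquad k=0,\dots,n .
\]
The case $k=0$ follows from \eqref{eq:seed}. Assume the bound for some $k<n$, and let $j$ be calm and diligent. At any time after $t_1+kw$ at which $h^j\le e^{(1+\alpha_0)d_kS}$, \eqref{eq:qlow} gives
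\[
q^j\ge\min\{R,\ ce^{\alpha_0^2d_kS}\}=R .
\]
If $h^j$ stayed below this level throughout $[t_1+kw,t_1+(k+1)w]$, then $g^j$ would increase by at least $Rw/2$. This would give $h^j\ge Q^{-1}e^{Rw/2}$, a contradiction. So $h^j$ exceeds the level during that interval. Since $j$ is calm, $h^j$ stays above $e^{(1+\alpha_0)d_kS-2\sqrt S}$ from then on. There are at least $N/2$ such players, and the bound for $k+1$ follows. The case $k=n$ and \eqref{eq:full} complete the proof of \eqref{eq:A}.

\emph{Step 2: conclusion.} On $\mathcal A\cap\{\phi'>0\}$ we have $\hat h^i\ge Q^{-1}e^{R(T-t_2)-1}$ during $[T-1/R,T]$. Since $\hat F^i\ge\hat h^i/(\Lambda N)$, this gives $\hat U^i_t\ge e^{(\kappa(T-t_2)-o(1))R}$. By \eqref{eq:phi}, \eqref{eq:A} and Proposition~\ref{prop:invest},
\[
e^{(\kappa(T-t_2)-\Gamma-o(1))R}\,\E[\phi]\le\E[I\hat U^i_t]+\negl\le Q^{11}T\,\bP(B)+\negl .
\]
As $\Gamma<\kappa(T-t_2)$ and $Q=e^{o(R)}$, we get $\E[\phi]\le o(1)\bP(B)+\negl$. By \eqref{eq:phi} the same bound holds for $\E[I]$. It remains to note that $\ind_B\int_{t_0}^t(1-s^i_r)\,\ud r\le I+\ind_BT/R$.
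\end{proof}

\section{The large population limit}\label{sec:limit}

\subsection{From the Mean Field Game to the $N$-player game}

Fix a solution of the MFG, with field $\Phi$ and flow $(\mu_t)$. Let $\bz^j_\circ$ be the history obtained by applying its control to the initial state and the noise of player $j$. Let $\nu^N_\circ$ be the empirical measure of these i.i.d.\ histories. The process
\[
D^N_t=\sup_x|\sT_{\nu^N_\circ}\Phi-\Phi|(t,x)+|\bar\xi_t-\E[\xi^1_t]|+\frac1N\max_j\xi^j_t
\]
is continuous and $(\sF_t)$-adapted. By the law of large numbers and Lemma~\ref{lem:stab}(2), $\sup_tD^N_t\to0$ in probability. Choose $\delta_N\ge1/N$ tending to $0$ so slowly that $\tau=\inf\{t:D^N_t\ge\delta_N\}$ is infinite with probability tending to $1$. In the \emph{stopped profile}, every player uses the control of $\bz^j_\circ$, except that she invests nothing after $\tau$.

\begin{lemma}\label{lem:stopped}
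Suppose that $R_N<\infty$ and $R_N\to\infty$, or that $R_N=\infty$ and $f(h)=O(\log h)$. For large $N$, whatever strategy a player $i$ uses against the stopped profile, we have $\dot g^j\le C_0$ for all $j\ne i$, with a fixed constant $C_0$. If the variables $\sup_tu^i_t$ are uniformly integrable over these $N$, $i$ and strategies, then the solution is approximable.
\end{lemma}

\begin{proof}
If $f(h)=O(\log h)$, the right hand side of \eqref{eq:k} with $R=\infty$ is $O(|k|\log|k|)$ on each path, so there is no explosion.

Until $\tau$, the measures $\nu^N$ and $\nu^N_\circ$ differ only through the control of player $i$. Thus $|\sT_{\nu^N}\Phi-\sT_{\nu^N_\circ}\Phi|\le C(1+\xi^i_t)/N\le C\delta_N$ for $t<\tau$. Lemma~\ref{lem:stab}(3) gives
\[
|\Phi^N-\Phi|\le C\delta_N,\qquad|h^j-h^\Phi(\bz^j)|\le C\delta_N\xi^j\qquad\text{for }t<\tau .
\]
Hence $\dot g^j$ is bounded before $\tau$, and for $j\ne i$ it vanishes afterwards.

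These bounds also show that $G^i_0-G^\Phi_0(\bz^i)\to0$ in probability, uniformly in $i$ and in her strategy. By uniform integrability, $J^i=\E[G^\Phi_0(\bz^i)]+o(1)$ uniformly. Conditioning on $\upsilon^i$ and on the initial states and noises of the others, we see that $\E[G^\Phi_0(\bz^i)]$ is at most the optimal value of the MFG. If $i$ does not deviate, it equals that value up to $o(1)$. So the stopped profile is an $o(1)$-equilibrium with the required payoffs. The convergence of $\mu^N$ follows from the second bound above and the law of large numbers for the paths $X^\Phi(\bz^j_\circ)$.
\end{proof}

We can now answer the question of \cite{GGZ} for the original game.

\begin{theorem}\label{thm:original}
Let $R_N=\infty$ for all $N$.
\begin{enumerate}
\item If $f(h)=O(\log h)$ as $h\to\infty$, then for all $T$ and $\mu_0$ every solution of the MFG is approximable.
\item Otherwise there is an initial law $\mu_0$, with all moments finite, such that for all $T$ and $N$ the constant control $(v,s)=(0,\frac12)$ gives a player the payoff $+\infty$, whatever the others do.
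\item If $f(h)/(\log h\,\log\log h)\to\infty$, the conclusion of part 2 holds for every $\mu_0$ with $M(\mu_0)>0$.
\end{enumerate}
For the data of parts 2 and 3, all payoffs are infinite in every $\eps$-equilibrium, and no solution of the MFG is approximable.
\end{theorem}

\begin{proof}
1. We check the uniform integrability in Lemma~\ref{lem:stopped}. Since $h^j\le C\xi^j$ for $j\ne i$, we have $F^i\le C(\bar\xi+h^i/N)$. Fix $N_0$, and for $N\ge N_0$ put
\[
y=\sup_t\max\{Y^i_t,1/Y^i_t\},\qquad\psi_t=y\Big(3+k^i_t+N_0\,y\sup_r\bar\xi_r\Big).
\]
By \eqref{eq:k}, $\dot\psi\le(C/N_0)\,\psi\log\psi$, with $C$ independent of $N_0$. Choose $N_0$ with $e^{CT/N_0}\le\frac32$. Then $\psi_t\le\psi_0^{3/2}$. Now $h^i_0$ and $\sup_r\bar\xi_r$ are bounded in $L^2$, and $y$ has all moments, so $\psi_0$ is bounded in $L^{3/2}$. Since $u^i\le C\psi^{1-\sigma}$, the variables $\sup_tu^i_t$ are bounded in $L^{1/(1-\sigma)}$.

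2. In the rest of the proof constants may depend on $N$. Choose increasing numbers $y_n\ge n$ with $f(e^{y_n})\ge n^2y_n$. Let $x_0=0$, and let $h_0=e^{y_n+1}$ with probability proportional to $e^{-ny_n}$. All moments are finite.

The event $\{h^i_0=e^{y_n+1},\ \inf_tY^i_t\ge e^{-1}\}$ has probability $ce^{-ny_n}$. On it $h^i\ge e^{y_n}$, so for large $R$ formula \eqref{eq:g} gives $\dot g^i\ge n^2y_n/(2\Lambda N)$. The running payoff is nonnegative, and $F^i\ge h^i/(\Lambda N)$. Integrating over $[T/2,T]$,
\[
J^i\ge c\exp\Big(\frac{\beta T}{4\Lambda N}\,n^2y_n-ny_n\Big)\qquad\text{for every }n .
\]
The right hand side tends to infinity.

3. For large $y$, the event that $\xi^i\ge e^y$ throughout $[T/3,T]$ has probability at least $e^{-Cy^2}$. On this event and this interval, $h^i\ge e^\psi$ with $\psi=y+g^i$. If $y$ and then $R$ are large, \eqref{eq:g} gives $\dot\psi\ge(6/T)\,\psi\log\psi$ until $\psi$ reaches $y^3$. It therefore does so by the time $2T/3$. Hence $J^i\ge c\exp(\beta y^3-Cy^2)$ for all large $y$.
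\end{proof}

The infinite payoffs do not depend on our convention about explosions. For instance, part 2 applies to $f(h)\sim\log h\,\log\log h$, for which \eqref{eq:k} has global solutions with $R=\infty$.

We turn to the game with a finite bound. The next lemma shows that full investment is incompatible with the MFG.

\begin{lemma}\label{lem:inada}
Let Assumption~\ref{ass:power} hold. Consider profiles such that $\max_j\E\int_0^t(1-s^j_r)\,\ud r\to0$ for some $t>0$. If $(\mu_r)$ is the flow of a solution of the MFG, then $\sup_r\mathcal W_1(\mu^N_r,\mu_r)$ does not tend to $0$ in probability along any subsequence.
\end{lemma}

\begin{proof}
Suppose that it does. Then $\Phi^N\to\Phi$ uniformly, in probability, and the bound $R_N$ is inactive with probability tending to $1$. Let $\varphi(h)=h/(1+h)$; the functions $f\varphi'$, $h\varphi'$ and $h^2\varphi''$ are bounded. Apply It\^o's formula to $\frac1N\sum_j\varphi(h^j)$. The martingale term has variance $O(1/N)$, so in the limit
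\[
\int\varphi\,\ud(\mu_t-\mu_0)=\int_0^t\!\!\int\Big[\big(f(h)\Phi(r,x)-\zeta h\big)\varphi'(h)+\frac{\chi^2}2h^2\varphi''(h)\Big]\ud\mu_r\,\ud r .
\]
The state of the MFG solution satisfies the same identity with $sf\Phi$ in place of $f\Phi$. Since $f(h)\Phi\varphi'(h)>0$, its control has $s=1$ almost everywhere on $[0,t]$.

Replace $s$ by $1-\lambda$ on $[0,t]$, with $\lambda$ small. This earns at least $c\lambda^\eta$ before $t$. By Gronwall's lemma in \eqref{eq:k}, human capital decreases by at most $C\lambda\xi\le C\lambda h$, so the loss after $t$ is at most $C\lambda$. As $\eta<1$, this contradicts optimality.
\end{proof}

\begin{theorem}\label{thm:approx}
Let Assumption~\ref{ass:power} hold. If $T<\Delta/\alpha$, every solution of the MFG is approximable. If $T>\Delta/\alpha$, none is; in this case no sequence of $\eps_N$-equilibria with bounded $\eps_N$ has flows converging to the flow of a solution.
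\end{theorem}

\begin{proof}
The first statement follows from Lemma~\ref{lem:stopped} and case (II) of Proposition~\ref{prop:UI}.

Let $T>\Delta/\alpha$, so that $\ell<\infty$. By \eqref{eq:Delta} we can choose $t\in(0,T)$ and $b>\ell/\alpha$ such that
\[
\Gamma:=\frac{b^2}{\chi^2(T-t)}<\frac{\kappa(T-t)}2 .
\]
On the event $\{\xi^i_t\ge e^{-\sqrt S}\}$, the conditional probability given $\sF^i_t$ that $\xi^i\ge e^{bS}$ throughout $[\frac{t+T}2,T]$ is at least $e^{-(\Gamma+o(1))R}$. When this happens, \eqref{eq:g} and $\alpha b>\ell$ give $\hat q^i=R$ on that interval, and so $\hat U^i_t\ge e^{(\kappa(T-t)/2-o(1))R}$. Thus $\E[\hat U^i_t\mid\sF^i_t]\ge e^{cR}$ on an event of probability $1-o(1)$.

Apply Proposition~\ref{prop:invest} with $\sB=\{r\le t:s^i_r\le1-1/R\}$. It gives $\E[I]\le o(1)+CQ^{11}e^{-cR}\to0$, uniformly in $i$. Lemma~\ref{lem:inada} concludes the proof.
\end{proof}

\subsection{The limit of Nash equilibria}

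We come to the main result. It covers exact Nash equilibria, symmetric or not. By Proposition~\ref{prop:exist}, sequences satisfying its hypothesis always exist.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:power} hold, and let $t_*$ be given by \eqref{eq:Delta}. For each $N$ take an $\eps_N$-equilibrium, where $\eps_N=O(e^{-CR_N})$ for every $C$.
\begin{enumerate}
\item All players invest fully until $t_*$:
\[
\lim_{N\to\infty}\ \max_{j\le N}\ \E\int_0^{t_*}(1-s^j_t)\,\ud t=0 .
\]
If $t_*>0$, no subsequence of the flows $\mu^N$ converges to the flow of a solution of the MFG.
\item Let Assumption~\ref{ass:noexpl} hold as well. Then the random measures $\nu^N$ are tight. Every limit in law $\nu$ is a weak solution of the MFG on $[t_*,T]$, and is concentrated on histories with $s=1$ on $[0,t_*]$. Along the corresponding subsequence, $\Phi^N$ converges in law to $\Phi_\nu$.
\end{enumerate}
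\end{theorem}

\begin{proof}
Part 1 is empty if $t_*=0$. So in Steps 1 and 2 we assume $t_*>0$; then $\ell<\infty$, and Subsection~\ref{subsec:invest} applies.

\emph{Step 1: $\Inv(b,t)$ holds for all $b>\ell$ and $t\in(0,T)$.} For $k=0,\dots,n$ put
\[
b_k=b+\frac kn\Big(\frac\ell{\alpha_0}+1\Big),\qquad r_k=t+\frac kn\cdot\frac{T-t}2 .
\]
Consider Lemma~\ref{lem:contagion} with the levels $b_k<b_{k+1}$ and the times $r_k<\frac12(r_k+r_{k+1})<r_{k+1}$. The left hand side of \eqref{eq:cost} is $O(1/n)$, and the right hand side is at least $\kappa(T-t)/2$. Fix $n$ so large that \eqref{eq:cost} holds for every $k<n$. Since $b_n>\ell+\ell/\alpha_0$, the lemma gives $\Inv(b_{n-1},r_{n-1})$. Applying it $n-1$ more times we reach $\Inv(b_0,r_0)=\Inv(b,t)$.

\emph{Step 2: proof of part 1.} Let $0<t<t_*$ and $t_1=(t+T)/2$. The inequality $T-t>\Delta$ is equivalent to
\[
\frac{\ell^2}{2\chi^2(t_1-t)}<\kappa\,(T-t_1).
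\]
Hence \eqref{eq:cost} holds for some $b<0$, $b'>\ell$ and $t_2\in(t_1,T)$. By Step 1 and Lemma~\ref{lem:contagion}, $\Inv(b,t)$ holds. As $b<0$ and $h^1_0$ is bounded away from zero, we can use it with $t_0=0$ and with $B$ the whole space. Thus $\max_j\E\int_0^t(1-s^j_r)\,\ud r\to0$. Letting $t\uparrow t_*$ gives the first claim, and Lemma~\ref{lem:inada} gives the second.

\emph{Step 3: compactness.} From now on Assumption~\ref{ass:noexpl} holds and $\ell$ is arbitrary. The marginal of $\nu^N$ on initial states and noises converges almost surely, and $\sU$ is compact. So the $\nu^N$ are tight. Moreover $\int\xi_*\,\ud\nu^N\to\E[\xi^1_*]$. Pass to a subsequence along which $\nu^N\to\nu$ in law.

Let $\phi,\psi$ be bounded and continuous, with $\psi$ centred under Wiener measure. The variables
\[
\phi(\pi_t\bz^j)\,\psi\big((Z^j,W^j)_{t+\cdot}-(Z^j,W^j)_t\big),\qquad j=1,\dots,N,
\]
are orthogonal in $L^2$, so their average tends to $0$. Using countably many $\phi,\psi,t$, we find that $\nu\in\mathcal M$ almost surely. The functional $\int_0^{t_*}(1-s)\,\ud t$ is continuous on $\mathsf Z$, so by part 1 it vanishes $\nu$-almost everywhere. Finally, by Skorokhod's representation and parts 2 and 3 of Lemma~\ref{lem:stab}, applied with $\Phi=\Phi_\nu$, we have $\Phi^N\to\Phi_\nu$ in law. If $t_*=T$ the proof is complete.

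\emph{Step 4: what a player knows about the population.} A player does not observe $\nu^N$, because the others may randomize. Put $\nu^N_{\sF}=\E[\nu^N\mid\sF_T]$. This is the average of $\nu^N$ over $\upsilon^1,\dots,\upsilon^N$, so $\nu^N_\sF\circ\pi_t^{-1}$ is $\sF_t$-measurable. Given $\sF_T$ the histories $\bz^j$ are independent. Therefore $\int\phi\,\ud(\nu^N-\nu^N_\sF)\to0$ in $L^2$ for each bounded measurable $\phi$.

Let $i$ be uniform on $\{1,\dots,N\}$ and independent of everything else. It follows that $(\nu^N,\nu^N_\sF,\bz^i)\to(\nu,\nu,\bz)$ in law, where $\bz$ has conditional law $\nu$ given $\nu$.

\emph{Step 5: optimality against simple deviations.} Fix times $t_*<t_0<t_1<\dots<t_n=T$, and continuous functions $\phi_k$ with values in $K\times[0,1]$. Let $\tilde\bz$ be obtained from $\bz$ by using the control $\phi_k(\pi_{t_k}\bz,\nu\circ\pi_{t_k}^{-1})$ on $(t_k,t_{k+1}]$.

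Since $T-t_0<\Delta$, case (I) of Proposition~\ref{prop:UI} provides events $B_N\in\sF_{t_0}$. On $B_N$, let player $i$ deviate to
\[
\phi_k\big(\pi_{t_k}\bz^i,\ \nu^N_\sF\circ\pi_{t_k}^{-1}\big)\qquad\text{on }(t_k,t_{k+1}],
\]
where $\bz^i$ still denotes her equilibrium history. This is a strategy, and its payoff $\tilde G^i$ satisfies
\begin{equation}\label{eq:nash}
\E\big[\ind_{B_N}(\tilde G^i_{t_0}-G^i_{t_0})\big]\le\eps_N .
\end{equation}

By Skorokhod's representation we may assume that the convergences of Step 4, of $\int\xi_*\,\ud\nu^N$ and of $\ind_{B_N}$ hold almost surely. The deviation changes one atom of $\nu^N$, and does not change $\xi_*$. So, by parts 2 and 3 of Lemma~\ref{lem:stab}, the fields with and without the deviation both converge uniformly to $\Phi_\nu$. By part 1 of that lemma, the corresponding processes $u^i$ converge uniformly as well.

The deviating controls converge pointwise on $(t_0,T]$, so $\tilde G^i_{t_0}\to G^{\Phi_\nu}_{t_0}(\tilde\bz)$. For fixed $u\geq0$, the integral in \eqref{eq:payoff} is concave and strongly continuous in the control, hence weakly upper semicontinuous. So $\limsup G^i_{t_0}\le G^{\Phi_\nu}_{t_0}(\bz)$. By Proposition~\ref{prop:UI}, both $\ind_{B_N}G^i_{t_0}$ and $\ind_{B_N}\tilde G^i_{t_0}$ are uniformly integrable. We can therefore pass to the limit in \eqref{eq:nash}:
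\[
\E\big[G^{\Phi_\nu}_{t_0}(\tilde\bz)\big]\le\E\big[G^{\Phi_\nu}_{t_0}(\bz)\big].
\]

\emph{Step 6: general deviations.} Every $(\mathcal G_t)$-predictable control on $(t_0,T]$ is a limit, almost everywhere for $\ud t\otimes\ud\bP$, of controls of the form used in Step 5. The payoffs are bounded by $C(1+\xi_*)$, since $\Phi_\nu\le\Lambda m$. By dominated convergence, $\nu$ is a weak solution on $[t_0,T]$. Finally, given a deviation on $(t_*,T]$, use it only on $(t_0,T]$ and let $t_0\downarrow t_*$. This shows that $\nu$ is a weak solution on $[t_*,T]$.
\end{proof}

In the simplest economy the limit can be computed completely.

\begin{example}\label{ex}
Take $f(h)=h$, $A=\eta_1=\eta_2\equiv1$ and $K=\{0\}$, and equilibria as in Theorem~\ref{thm:main}. Then $F=M(\mu)$ and $\kappa=1-\sigma$. Write $M_t=M(\mu_t)$.

Suppose that an agent faces an adapted nonincreasing spillover $M_t\le\rho$. Put $\Gamma_t=e^{-\rho t}\xi_t^\eta M_t^\beta$ and $P_t=\E[\int_t^T\Gamma_r\,\ud r\mid\mathcal G_t]$, so that $P_t\le\Gamma_t/\rho$. Since $\dot g=sM$, integration by parts gives
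\[
\E\int_{t_0}^T\big(e^{\eta g_t}-e^{\eta g_{t_0}}\big)\Gamma_t\,\ud t=\E\int_{t_0}^T\eta s_tM_te^{\eta g_t}P_t\,\ud t\le\E\int_{t_0}^T\eta s_te^{\eta g_t}\Gamma_t\,\ud t .
\]
Hence the advantage of $s$ over zero investment on $(t_0,T]$ is at most
\[
\frac1{1-\sigma}\,\E\int_{t_0}^T\big[(1-s_t)^\eta-1+\eta s_t\big]e^{\eta g_t}\Gamma_t\,\ud t,
\]
which is negative unless $s=0$.

(a) Let $M_0\le\min\{\rho,\zeta\}$. Assumption~\ref{ass:noexpl} holds for every $T$, and $M$ is nonincreasing under all controls, because $\dot M\le M^2-\zeta M$. So the MFG has a unique solution, in which nobody invests and $M_t=M_0e^{-\zeta t}$. Likewise $s=0$ after $t_*$ in every weak solution on $[t_*,T]$. By Theorem~\ref{thm:main}, along every sequence of equilibria $\bar h$ converges in probability to the solution of
\[
\dot M=\ind_{\{t<t_*\}}M^2-\zeta M .
\]
As $\ell$ ranges over $[0,\infty]$, the date $t_*$ takes every value in $[0,T]$.

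(b) Let $\zeta<M_0\le\rho$. Zero investment, with $M_t=M_0e^{-\zeta t}$, still solves the MFG for every $T$. Stop the $N$-player system when $\bar h$ reaches a given level. Until then $h^j\le C\xi^j$ and the bound $R_N$ is inactive. So, by part 1 of Theorem~\ref{thm:main}, before $t_*$ the process $\bar h$ satisfies the integral form of $\dot M=M^2-\zeta M$ with an error tending to $0$ in probability. This equation blows up at the time $\zeta^{-1}\log\frac{M_0}{M_0-\zeta}$. If $t_*$ is larger than this time, then $\sup_t\bar h_t\to\infty$ in probability along every sequence of equilibria.
\end{example}

\begin{remark}
If $\alpha<1$ and $\Delta<T<\Delta/\alpha$, every solution of the MFG is a limit of approximate equilibria by Theorem~\ref{thm:approx}, and none is a limit of exact equilibria by Theorem~\ref{thm:main}. The stopped profile prescribes no investment after a rare event. This costs little in expectation, but Lemma~\ref{lem:contagion} shows that it cannot be part of an exact equilibrium. In this range, therefore, the usual $\eps$-Nash justification of the MFG holds although the MFG mispredicts equilibrium behaviour.
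\end{remark}

\begin{remark}
We have not identified the velocities before $t_*$, nor the limit after $t_*$ when Assumption~\ref{ass:noexpl} fails. The borderline case $T=\Delta/\alpha$ of Theorem~\ref{thm:approx} is also left open. Our results concern open-loop equilibria: Proposition~\ref{prop:invest} uses the fact that the other players do not react to a deviation.
\end{remark}

\end{document}
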